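# A short proof of the LP formula for output-oriented least-distance efficiency

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In data envelopment analysis (DEA), a decision-making unit (DMU) is scored against a target on the frontier of a production possibility set. Least-distance models seek a nearby target, so they maximize an efficiency function over the frontier, which is generally not convex. Sekitani & Zhao (2022, Theorems 3.2 and 3.3) consider the output-oriented problem on the weakly efficient frontier, with a decreasing, continuous, quasiconvex objective. They state that the maximum is reached by raising a single output. The score therefore comes from one linear program (LP) per output, and it is weakly monotonic.

For the $L_1$ distance, the reduction to coordinate directions goes back to Briec (1999); see also Mangasarian (1999). The nonlinear framework is developed in Sekitani & Zhao (2023a). Particular non-oriented measures are treated by Sekitani & Zhao (2023b) and Hori & Sekitani (2024, 2026). The last of these works uses facet inequalities and LP duality, and proves separately that an optimum exists.

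This note proves the two theorems from one observation. The maximal single-output improvements span a simplex, and every nonnegative improvement lies either strictly below or weakly above some point of that simplex. In the first case it misses the frontier, and in the second it scores no better than some vertex. The proof uses no facets, separating hyperplanes, duality, continuity of the objective, or separate existence argument. Briec's output distance formula follows as a by-product. Under one reading of "weakly efficient", the single-output formula requires positive inputs; we show that it can otherwise fail and give the correct value.

The key inequality (6) is the classical cut of Tuy (1964) and Balas (1971), applied here to the DEA frontier. The 2022 paper prints no proofs, and I have not seen those in its journal version or in the appendices of the later papers. The claim of simplicity thus rests on how little the argument uses, rather than on a line-by-line comparison.

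## 2. Issue of zero inputs

Let the DMUs have inputs $\boldsymbol x_j\in\mathbb R^m_+\setminus\{\boldsymbol 0\}$ and outputs $\boldsymbol y_j\in\mathbb R^s_+$ for $j=1,\dots,n$. Vector inequalities, including strict ones, are componentwise. The LPs of Sekitani & Zhao (2022) use the constant-returns set

$$P:=\Big\{(\boldsymbol x,\boldsymbol y)\in\mathbb R^{m+s}_+\ \Big|\ \sum_{j=1}^n\lambda_j\boldsymbol x_j\le\boldsymbol x,\ \sum_{j=1}^n\lambda_j\boldsymbol y_j\ge\boldsymbol y\ \text{ for some }\boldsymbol\lambda\ge\boldsymbol 0\Big\}. \tag{1}$$

This is a convex cone with free disposal: raising inputs, or lowering outputs within $\mathbb R^s_+$, keeps a point in $P$. The points to be evaluated form the set

$$\Omega:=P\cap\big((\mathbb R^m_+\setminus\{\boldsymbol 0\})\times\mathbb R^s_{++}\big).$$

The weakly efficient frontier $\partial^w(P)$ consists of the points of $P$ that no point of $P$ dominates. The 2022 paper does not spell out the dominance relation, so we treat both natural readings at once. We say that $(\boldsymbol x',\boldsymbol y')$ *dominates* $(\boldsymbol x,\boldsymbol y)$

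- in the *graph sense*, as in Sekitani & Zhao (2023b), if $\boldsymbol x'<\boldsymbol x$ and $\boldsymbol y'>\boldsymbol y$;
- in the *output sense* if $\boldsymbol x'\le\boldsymbol x$ and $\boldsymbol y'>\boldsymbol y$.

Call $(\boldsymbol x,\boldsymbol y)\in\Omega$ *exceptional* if the graph sense is used and some $x_i=0$. There are no exceptional points in the output sense. There are also none when all $\boldsymbol x_j>\boldsymbol 0$, because $\boldsymbol y>\boldsymbol 0$ forces $\boldsymbol\lambda\ne\boldsymbol 0$ in (1).

An exceptional point always lies on $\partial^w(P)$, since inputs cannot be negative. In Table 1, for example, $B$ is weakly efficient in the graph sense although its output can be doubled.

Table 1: A data set with a zero input

| DMU | $x_1$ | $x_2$ | $y_1$ |
|---|---|---|---|
| $A$ | 1 | 0 | 2 |
| $B$ | 1 | 0 | 1 |

## 3. Formula and monotonicity of the maximum efficiency measure

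Assume that $g:\mathbb R^s_+\to\mathbb R$ is

- *decreasing*: $g(\boldsymbol\delta)\le g(\boldsymbol\delta')$ whenever $\boldsymbol\delta\ge\boldsymbol\delta'$;
- *quasiconvex*: its value at a convex combination of points is at most its largest value at those points.

With $N(\boldsymbol y):=\operatorname{diag}(\boldsymbol y)$, the maximum efficiency measure on $\Omega$ is

$$f(\boldsymbol x,\boldsymbol y):=\max\{g(\boldsymbol\delta)\mid(\boldsymbol x,\boldsymbol y+N(\boldsymbol y)\boldsymbol\delta)\in\partial^w(P),\ \boldsymbol\delta\ge\boldsymbol 0\}. \tag{2}$$

At an exceptional point, $\boldsymbol\delta=\boldsymbol 0$ is feasible, so $f=g(\boldsymbol 0)$.

For the unit vectors $\boldsymbol e_1,\dots,\boldsymbol e_s$ of $\mathbb R^s$, put

$$\delta_r^*:=\max\{\delta\mid(\boldsymbol x,\boldsymbol y+\delta y_r\boldsymbol e_r)\in P\}. \tag{3}$$

This LP is feasible at $\delta=0$, and it is bounded because the input constraints in (1) bound $\boldsymbol\lambda$. Hence $\delta^*_r$ exists and is nonnegative.

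The next two statements correspond to Theorems 3.2 and 3.3 of Sekitani & Zhao (2022).

**Theorem 3.1.** *Let $(\boldsymbol x,\boldsymbol y)\in\Omega$. Then*

$$\boldsymbol p_r:=(\boldsymbol x,\boldsymbol y+\delta_r^*y_r\boldsymbol e_r)\in\partial^w(P)\qquad(r=1,\dots,s). \tag{4}$$

*If $(\boldsymbol x,\boldsymbol y)$ is not exceptional, the maximum in (2) is attained and*

$$f(\boldsymbol x,\boldsymbol y)=\max_r\, g(\delta_r^*\boldsymbol e_r). \tag{5}$$

**Theorem 3.2.** *If $(\boldsymbol x,\boldsymbol y),(\bar{\boldsymbol x},\bar{\boldsymbol y})\in\Omega$ satisfy $\boldsymbol x\le\bar{\boldsymbol x}$ and $\boldsymbol y\ge\bar{\boldsymbol y}$, then $f(\boldsymbol x,\boldsymbol y)\ge f(\bar{\boldsymbol x},\bar{\boldsymbol y})$.*

*Proof of Theorem 3.1.* If a point of $P$ dominated $\boldsymbol p_r$, free disposal would allow a larger $\delta$ in (3). This proves (4), so each $\delta_r^*\boldsymbol e_r$ is feasible in (2).

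It remains to show that $g(\boldsymbol\delta)\le\max_r g(\delta^*_r\boldsymbol e_r)$ for every feasible $\boldsymbol\delta$. If some $\delta_r^*=0$, this follows from $g(\boldsymbol\delta)\le g(\boldsymbol 0)$. Otherwise we claim that

$$t:=\sum_{r=1}^s\frac{\delta_r}{\delta_r^*}\ge1. \tag{6}$$

If $t<1$, choose weights $w_r>\delta_r/\delta_r^*$ with sum $1$. The point $\sum_r w_r\boldsymbol p_r\in P$ has input $\boldsymbol x$, and its $r$th output is $(1+w_r\delta_r^*)y_r>(1+\delta_r)y_r$. Multiplied by a factor slightly below $1$, it stays in $P$ and dominates $(\boldsymbol x,\boldsymbol y+N(\boldsymbol y)\boldsymbol\delta)$; in the graph sense this uses $\boldsymbol x>\boldsymbol 0$. That contradicts the feasibility of $\boldsymbol\delta$.

Thus $\boldsymbol\delta\ge\boldsymbol\delta/t$. Since $\boldsymbol\delta/t$ is the convex combination of the points $\delta_r^*\boldsymbol e_r$ with weights $\delta_r/(t\delta_r^*)$,

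$$g(\boldsymbol\delta)\le g(\boldsymbol\delta/t)\le\max_r\, g(\delta_r^*\boldsymbol e_r).\qquad\blacksquare$$

*Proof of Theorem 3.2.* If $(\boldsymbol x,\boldsymbol y)$ is exceptional, its score is $g(\boldsymbol 0)$, the largest value of $g$. Otherwise neither point is exceptional. Free disposal applied to $\boldsymbol p_r$ gives $(\bar{\boldsymbol x},\bar{\boldsymbol y}+\delta_r^*\bar y_r\boldsymbol e_r)\in P$, so the value of (3) at $(\bar{\boldsymbol x},\bar{\boldsymbol y})$ is at least $\delta_r^*$. As $g$ is decreasing, (5) gives the result. $\blacksquare$

**Remark 3.3.** Exceptional points must be excluded from (5). For $B$ in Table 1, with the graph sense and $g(\delta)=1/(1+\delta)$, we have $f=1$ but $g(\delta_1^*)=g(1)=1/2$.

**Remark 3.4.** Both theorems extend to any convex $P\subseteq\mathbb R^{m+s}_+$ with free disposal for which the maxima (3) exist, including the variable-returns set. In the output sense, omit the multiplication by a factor below $1$. In the graph sense, call $(\boldsymbol x,\boldsymbol y)$ exceptional when no point of $P$ has input $\boldsymbol x'<\boldsymbol x$, and replace the multiplication by a small step toward such a point. The proofs are otherwise unchanged.

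## 4. Projection point and closest target

The least output distance to the frontier is

$$D(\boldsymbol x,\boldsymbol y):=\min\{\|\boldsymbol\delta\|_1\mid\boldsymbol\delta\in\mathbb R^s,\ (\boldsymbol x,\boldsymbol y+N(\boldsymbol y)\boldsymbol\delta)\in\partial^w(P)\}, \tag{7}$$

and a frontier point attaining it is a *closest target*. Sekitani & Zhao (2022) evaluate $D$ by citing Corollary 3 of Briec (1999). The argument above gives that formula directly.

**Corollary 4.1.** *Let $(\boldsymbol x,\boldsymbol y)\in\Omega$ be non-exceptional, and choose $k$ with $\delta_k^*=\min_r\delta_r^*$. Then $D(\boldsymbol x,\boldsymbol y)=\delta_k^*$, and $\boldsymbol p_k$ is a closest target. If also $g(\delta\boldsymbol e_1)=\dots=g(\delta\boldsymbol e_s)$ for all $\delta\ge0$, then $\delta_k^*\boldsymbol e_k$ is optimal in (2), and*

$$f(\boldsymbol x,\boldsymbol y)=g\big(D(\boldsymbol x,\boldsymbol y)\,\boldsymbol e_1\big).$$

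*Proof.* By (4), $\delta_k^*\boldsymbol e_k$ is feasible in (7), and it is clearly optimal if $\delta_k^*=0$. Otherwise let $\boldsymbol\delta$ be feasible in (7). The proof of (6), with weights $w_r>|\delta_r|/\delta_r^*$, gives

$$1\le\sum_{r=1}^s\frac{|\delta_r|}{\delta_r^*}\le\frac{\|\boldsymbol\delta\|_1}{\delta_k^*}.$$

Hence $D(\boldsymbol x,\boldsymbol y)=\delta_k^*$. The remaining assertions follow from (5), since $g$ is decreasing. $\blacksquare$

Table 2 lists the standard output-oriented objectives. Each is decreasing and symmetric. Each is also quasiconvex: the first is convex, the second is a monotone function of a linear form, and the third has a convex logarithm. Corollary 4.1 therefore recovers the closed forms of Sekitani & Zhao (2022).

Table 2: Scores at non-exceptional points, with $D=\min_r\delta_r^*$

| Measure | $g(\boldsymbol\delta)$ | $f$ |
|---|---|---|
| Russell and BRWZ | $\frac1s\sum_r(1+\delta_r)^{-1}$ | $1-\frac{D}{s(1+D)}$ |
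| Slacks-based | $\big(1+\frac1s\sum_r\delta_r\big)^{-1}$ | $(1+D/s)^{-1}$ |
| Geometric distance | $\prod_r(1+\delta_r)^{-1/s}$ | $(1+D)^{-1/s}$ |
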